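# A Short Convergence Proof for Smooth Center-Based Clustering Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

The smooth k-means algorithm of Teboulle (2007) covers deterministic annealing, fuzzy k-means and k-harmonic means. Its convergence theorem asserts strict descent and, for separable distance-like functions, boundedness of the iterates and stationarity of their limit points. We give a short, self-contained proof. Convexity of the underlying nonlinear mean follows from one line of inequalities, obtained by differentiating with respect to the weights. The centers stay in the weakly efficient set of the data, whose compactness is immediate from its definition. A standard majorization argument then finishes the proof. Separability is never used, so the theorem holds for every distance-like function.

**Keywords:** clustering, smooth k-means, nonlinear means, distance-like functions, weakly efficient points, majorization-minimization

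## 1. Introduction

In center-based clustering one places $k$ centers so that the average distance from a data point to its nearest center is small. Soft methods replace the distance to the nearest center by a smooth mean of the distances to all centers. Teboulle (2007) showed that many of these methods are instances of one iteration, the smooth k-means (**SKM**) algorithm. His Theorem 16 gives a convergence result for the whole family.

### 1.1 Motivation

The original proof has four ingredients. Convexity of the mean is deduced from a lemma of Ben-Tal and Teboulle (1986). Subdifferential calculus with normal cones shows that each iterate lies in the open domain of the distance. A coordinatewise bound, which needs separability, keeps the limit points in that domain. Finally, the implicit function theorem gives continuity of the iteration map, from which stationarity follows.

Some of these steps have known alternatives. The convexity criterion goes back to Hardy et al. (1934, Theorem 106), and direct proofs appear in Páles and Pasteczka (2018) and Bakhtin and Tsarev (2024). Razaviyayn et al. (2013, Theorem 1) treat limit points of majorization methods without using continuity of the iteration map. For power means, Xu and Lange (2019) and Vellal et al. (2022) study updates that are weighted averages, and hence remain in the convex hull of the data. That shortcut is unavailable for general distance-like functions. We know of no later proof of the full theorem, so we compare our proof both with the original and with these alternatives.

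### 1.2 Main Contributions

We give (a) a shorter verification that the mean is convex, and (b) a single elementary lemma that makes the iteration well defined and confines it to a compact subset of the open domain, with no separability assumption. The final passage to the limit is that of Razaviyayn et al. (2013). No result of Teboulle (2007) is used.

Section 2 fixes the setting. Sections 3 and 4 contain the entire proof. Section 5 discusses centers that approach data points and compares the argument with earlier ones.

**Notations.** We write $\mathbf x=(x^1,\dots,x^k)$ with $x^l\in\mathbb R^n$. For $S\subset\mathbb R^n$, the closure is $\bar S$, and $\mathbf S=S^k$, $\bar{\mathbf S}=\bar S^k$. The unit simplex of $\mathbb R^k$ is $\Delta$. The subdifferential of a convex function $g$ is $\partial g$, and lsc means lower semicontinuous.

## 2. The Smoothed Clustering Problem with Distance-Like Functions

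The setting is that of Teboulle (2007). Fix a nonempty open convex set $S\subset\mathbb R^n$, data $a^1,\dots,a^m\in S$ and a parameter $s>0$. Fix also positive weights $\nu_1,\dots,\nu_m$ and $\pi_1,\dots,\pi_k$, each family summing to one.

**Definition 1** *The class $\mathcal D(S)$ consists of the functions $d:\mathbb R^n\times\mathbb R^n\to[0,+\infty]$ such that, for every $a\in S$:*

- *$(d_1)$ $d(\cdot,a)$ is proper, lsc and convex, and is $C^2$ with positive definite Hessian on $S$;*
- *$(d_2)$ $d(\cdot,a)=+\infty$ outside $\bar S$, and its subdifferential is nonempty exactly on $S$;*
- *$(d_3)$ $d(x,a)\to+\infty$ as $\|x\|\to\infty$;*
- *$(d_4)$ $d(a,a)=0$.*

**Definition 2** *Let $\Omega$ be an open interval containing $(-\infty,0)$. The class $\mathcal H$ consists of the functions $h\in C^3(\Omega)$ for which $h'>0$, $h''>0$, and $R:=h'/h''$ is concave.*

In Teboulle's notation, $\Omega=\operatorname{int}\operatorname{dom}h$ and $R=-1/r$. From now on $d\in\mathcal D(S)$, $h\in\mathcal H$ and $d_i:=d(\cdot,a^i)$. The nonlinear mean of $z\in\Omega^k$ with weights $p\in\Delta$ is

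$$G(z;p):=h^{-1}\Big(\sum_{l=1}^k p_l\,h(z_l)\Big),\qquad G_h(z):=G(z;\pi).$$

The smoothed clustering objective is

$$F_s(\mathbf x):=-s\sum_{i=1}^m\nu_i\,G_h(\delta^i(\mathbf x)),\qquad \delta^i(\mathbf x):=-s^{-1}\big(d_i(x^1),\dots,d_i(x^k)\big).$$

It is defined on the open set

$$\mathbf U:=\{\mathbf x\in\mathbf S:\ \delta^i(\mathbf x)\in\Omega^k\text{ for all }i\}.$$

Since $G_h(z)\le\max_l z_l$, we have $F_s\ge0$.

If $0\in\Omega$, then $\mathbf U=\mathbf S$. Otherwise $\mathbf U$ omits exactly the configurations with a center on a data point, where neither the iteration nor the stationarity equation is defined. Teboulle (2007) takes membership in $\mathbf U$ for granted at iterates and limit points; see his equations (17), (32) and (35). We make this convention explicit, and show in §5.1 that it cannot simply be dropped.

## 3. Convex Analysis Tools: Nonlinear Means and Efficient Points

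The proof needs one fact about $h$ and one about $d$.

### 3.1 Convexity of the Nonlinear Mean

The idea is to hold the arguments of the mean fixed and let its weights move.

**Lemma 3** *The function $G_h$ is convex on $\Omega^k$.*

**Proof.** Fix $y,z\in\Omega^k$ and $\alpha,\beta>0$ with $\alpha+\beta=1$. For $p\in\Delta$ put

$$u(p)=G(y;p),\qquad v(p)=G(z;p),\qquad w=\alpha u+\beta v.$$

Let dots denote derivatives along a segment in $\Delta$. For any $C^2$ function $f$ with values in $\Omega$, the second derivative of $h\circ f$ is

$$h'(f)\Big(\ddot f+\frac{\dot f^2}{R(f)}\Big).\tag{1}$$

This vanishes for $f=u$ and $f=v$, because $h\circ u$ and $h\circ v$ are affine in $p$. By concavity of $R>0$ and then the Cauchy–Schwarz inequality,

$$\frac{\dot w^2}{R(w)}\le\frac{(\alpha\dot u+\beta\dot v)^2}{\alpha R(u)+\beta R(v)}\le\alpha\frac{\dot u^2}{R(u)}+\beta\frac{\dot v^2}{R(v)}=-\ddot w.\tag{2}$$

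So $h\circ w$ is concave on $\Delta$, by (1). At the $l$-th vertex of $\Delta$ we have $w=\alpha y_l+\beta z_l$. Hence

$$\sum_l\pi_l\,h(\alpha y_l+\beta z_l)\le h(w(\pi))=h\big(\alpha G_h(y)+\beta G_h(z)\big).$$

Apply the increasing function $h^{-1}$. ■

### 3.2 A Compact Set Containing All Centers

We use a textbook fact about convex functions, and recall its proof.

**Proposition 4** *(Rockafellar, 1970, Theorem 23.3) Let $g$ be a proper convex function on $\mathbb R^n$ with $g(x)<\infty$ and $\partial g(x)=\emptyset$. Then the one-sided directional derivative $g'(x;b-x)$ equals $-\infty$ for every $b\in\operatorname{int}\operatorname{dom}g$.*

**Proof.** The function $g'(x;\cdot)$ is convex and positively homogeneous. It satisfies $g'(x;y-x)\le g(y)-g(x)$, so it is less than $+\infty$ near $b-x$. If it were finite at $b-x$, it would have an affine minorant. By homogeneity it would then have a linear minorant, which gives a subgradient of $g$ at $x$. ■

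Now consider the points that no $y\in S$ improves with respect to all the data at once:

$$K:=\bigcap_{y\in S}\ \bigcup_{i=1}^m\ \{x\in\mathbb R^n:\ d_i(x)\le d_i(y)\}.$$

In multiobjective optimization, $K$ is called the weakly efficient set of $d_1,\dots,d_m$.

**Lemma 5** *The set $K$ is a compact subset of $S$. For any $\gamma_1,\dots,\gamma_m>0$, the function $\sum_i\gamma_id_i$ has exactly one minimizer on $\mathbb R^n$, and this minimizer lies in $K$.*

**Proof.** The sublevel sets of each $d_i$ are compact by $(d_1)$ and $(d_3)$, so $K$ is compact. By $(d_2)$, $K\subset\bar S$.

Let $x\in\bar S\setminus S$, fix $b\in S$, and put $y_\tau=x+\tau(b-x)$, which lies in $S$ for $0<\tau\le1$. For each $i$ we have $d_i(y_\tau)<d_i(x)$ for all small $\tau>0$. This is clear if $d_i(x)=+\infty$, and follows from $(d_2)$ and Proposition 4 otherwise. One $\tau$ serves all $i$, so $x\notin K$. Thus $K\subset S$.

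The function $\sum_i\gamma_id_i$ is proper, lsc and level bounded, so it has a minimizer. Every minimizer lies in $K$, since lowering all the $d_i$ lowers the sum. Strict convexity on $S$ gives uniqueness. ■

## 4. The Smooth k-Means Algorithm: Descent and Convergence

### 4.1 The SKM Algorithm

For $\mathbf u\in\mathbf U$ define

$$\rho^{il}(\mathbf u):=\frac{\partial G_h}{\partial z_l}(\delta^i(\mathbf u))=\pi_l\,\frac{h'(\delta^i_l(\mathbf u))}{h'(G_h(\delta^i(\mathbf u)))}>0,$$

$$A_s(\mathbf x,\mathbf u):=\sum_{l=1}^k\sum_{i=1}^m\nu_i\,\rho^{il}(\mathbf u)\,d_i(x^l).$$

The function $A_s$ is continuous on $\mathbf S\times\mathbf U$. With $\nabla_1$ denoting the gradient in the first argument, the chain rule gives

$$\nabla F_s(\mathbf u)=\nabla_1A_s(\mathbf u,\mathbf u).\tag{3}$$

**The SKM Algorithm** (Teboulle, 2007). Given $\mathbf x(t)\in\mathbf U$, for $t=0,1,\dots$, set

$$\mathbf x(t+1)=\operatorname{argmin}\{A_s(\mathbf x,\mathbf x(t)):\ \mathbf x\in\bar{\mathbf S}\}.$$

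This problem splits into one problem for each center. By Lemma 5, its solution exists, is unique, and lies in $K^k\subset\mathbf S$.

### 4.2 Convergence Analysis

The following is Theorem 16 of Teboulle (2007), with the separability assumption removed from part (ii).

**Theorem 6** *Let $d\in\mathcal D(S)$, $h\in\mathcal H$ and $s>0$. Every sequence $\{\mathbf x(t)\}_{t\ge0}$ produced by **SKM** has the following properties.*

*(i) If $\mathbf x(t+1)\ne\mathbf x(t)$, then $F_s(\mathbf x(t+1))<F_s(\mathbf x(t))$.*

*(ii) The sequence stays in a compact subset of $\mathbf S$, and $\nabla F_s(\bar{\mathbf x})=0$ at every limit point $\bar{\mathbf x}$ in the domain $\mathbf U$ of $F_s$.*

**Proof.** By Lemma 3, $G_h$ lies above its tangent plane at $\delta^i(\mathbf u)$. Evaluate this inequality at $\delta^i(\mathbf x)$, multiply by $-s\nu_i$ and sum over $i$:

$$F_s(\mathbf x)-F_s(\mathbf u)\le A_s(\mathbf x,\mathbf u)-A_s(\mathbf u,\mathbf u),\qquad \mathbf x,\mathbf u\in\mathbf U.\tag{4}$$

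Since $\mathbf x(t+1)$ is the unique minimizer of $A_s(\cdot,\mathbf x(t))$, it follows that

$$F_s(\mathbf x(t+1))-F_s(\mathbf x(t))\le A_s(\mathbf y,\mathbf x(t))-A_s(\mathbf x(t),\mathbf x(t)),\qquad\mathbf y\in\mathbf S,\tag{5}$$

with strict inequality unless $\mathbf y=\mathbf x(t+1)$.

(i) Take $\mathbf y=\mathbf x(t)$ in (5).

(ii) The sequence lies in the compact set $\{\mathbf x(0)\}\cup K^k\subset\mathbf S$. The values $F_s(\mathbf x(t))$ are nonnegative and nonincreasing, so the left side of (5) tends to zero. Passing to the limit along a subsequence converging to $\bar{\mathbf x}$ gives

$$A_s(\bar{\mathbf x},\bar{\mathbf x})\le A_s(\mathbf y,\bar{\mathbf x})\qquad\text{for all }\mathbf y\in\mathbf S.$$

As $\mathbf S$ is open, $\nabla_1A_s(\bar{\mathbf x},\bar{\mathbf x})=0$. Now apply (3). ■

**Remark 7** The proof uses only two derivatives of $h$. The Hessian condition in $(d_1)$ can be replaced by differentiability and strict convexity on $S$.

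## 5. Extensions and Relations with Known Proofs

The proof is complete, and nothing in this section is needed for it.

### 5.1 Centers That Approach Data Points

When $\Omega=(-\infty,0)$, a limit point may lie in $\mathbf S\setminus\mathbf U$. Even after extension by continuity, $F_s$ need not have a gradient there.

**Example 1** *(Geometric Mean)* Take $S=\mathbb R$, $d(x,a)=(x-a)^2$, data $-1,0,1$, $k=2$, uniform weights and $h(t)=-\log(-t)$. Then

$$F_s(\mathbf x)=\frac13\sum_i|x^1-a^i|\,|x^2-a^i|,\qquad \rho^{i1}(\mathbf x)=\frac{|x^2-a^i|}{2|x^1-a^i|},$$

and $\rho^{i2}$ is obtained by exchanging the centers. For $0<c<1$, one step sends $(c,-c)$ to $(c',-c')$, where $c'=4c/(3+c^2)\in(c,1)$. The iterates therefore stay in $\mathbf U$ and converge to $(1,-1)$. But $F_s(\xi,-1)=(|\xi|+2|\xi-1|)/3$ has a corner at $\xi=1$.

Fuzzy k-means and k-harmonic means correspond to $h(t)=(-t)^{-q}$ with $q>0$. For these methods, our argument also covers limit points outside $\mathbf U$.

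**Corollary 8** *Let $h(t)=(-t)^{-q}$ with $q>0$. Then $F_s$ extends to a differentiable function on $\mathbf S$, whose gradient vanishes at every limit point of a sequence produced by **SKM**.*

**Proof.** Here $F_s=\sum_i\nu_iM_i$, where $M_i(\mathbf x)=(\sum_l\pi_ld_i(x^l)^{-q})^{-1/q}$. Set $M_i=0$ when some center equals $a^i$. For every $l$,

$$0\le M_i(\mathbf x)\le\pi_l^{-1/q}d_i(x^l).$$

Since $d_i(x)=O(\|x-a^i\|^2)$ near $a^i$, the function $M_i$ is differentiable also where it vanishes. The same bound gives $\rho^{il}=\pi_l(M_i/d_i(x^l))^{q+1}\le\pi_l^{-1/q}$ on $\mathbf U$.

Let $\bar{\mathbf x}$ be a limit point. It lies in $\mathbf S$ by Theorem 6. Choose a subsequence converging to it along which each $\rho^{il}(\mathbf x(t))$ has a limit $\bar\rho^{il}$, and put $\bar A(\mathbf y)=\sum_{i,l}\nu_i\bar\rho^{il}d_i(y^l)$. In the limit, (5) says that $\bar{\mathbf x}$ minimizes $\bar A$ on $\mathbf S$. Likewise, (4) and the density of $\mathbf U$ show that $\bar{\mathbf x}$ minimizes $\bar A-F_s$ on $\mathbf S$. Hence $\nabla F_s(\bar{\mathbf x})=\nabla\bar A(\bar{\mathbf x})=0$. ■

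### 5.2 Discussion

We compare each step with the closest arguments known to us.

*Convexity.* The statement of Lemma 3 is classical. The reduction to concavity of $h\circ w$ is also known: up to an affine substitution, this is the two-variable function used by Páles and Pasteczka (2018, Theorem 2.2) for concave means. They compute its three second partial derivatives and verify three inequalities from Sylvester's test. Bakhtin and Tsarev (2024, Section 3) differentiate the mean twice in its arguments. They then need a separate concavity lemma for an auxiliary function before applying the Jensen and Cauchy–Schwarz inequalities.

Line (2) replaces the Hessian test of the first proof and needs no auxiliary lemma as in the second. It rests on the familiar convexity of the quadratic-over-linear function. Both papers also prove the converse, which is not needed here.

*Location of the centers.* Lemma 5 does the work of both Lemma 14 and Proposition 15 of Teboulle (2007), without a subdifferential sum rule, normal cones or coordinates. Efficient sets, and the fact that they contain the minimizers of positively weighted sums, are standard. See Geoffrion (1968), and Durier and Michelot (1986) for location problems. What we add is that for $d\in\mathcal D(S)$ the weakly efficient set gives boundedness and separation from the boundary at once.

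The general results of Razaviyayn et al. (2013) do not supply this step. Their Theorem 1 requires a continuous surrogate on a closed feasible set, whereas $d_i$ may be infinite on the boundary of $S$. Their Corollary 1 assumes a compact level set. Already for $h(t)=e^t$ and the squared Euclidean distance, $F_s$ stays bounded when one of $k\ge2$ centers tends to infinity.

*Passage to the limit.* Inequality (4) is the descent inequality of Teboulle (2007). Keeping the comparison point $\mathbf y$ free in (5) is the argument of Razaviyayn et al. (2013, Theorem 1). It removes the iteration map and the implicit function theorem from the proof, and we claim no novelty for it.

## 6. Concluding Remarks

The convergence theorem for **SKM** rests on two elementary facts. Concavity of $h'/h''$ makes the mean convex, and every weighted center lies in one compact subset of $S$. Given these, the single inequality (5) yields both descent and stationarity, for separable and nonseparable distances alike. As in the original theorem, the conclusion concerns limit points. It asserts neither convergence of the whole sequence nor global optimality.
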